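\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Thresholding Theorem\\ for Predictive Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive parity asks that a positive prediction be equally reliable in every protected group.
Zeng, Dobriban and Cheng showed that, under a condition limiting the differences between groups, every risk-minimizing classifier with this property is a group-wise thresholding rule.
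Their proof uses three technical lemmas and a four-way case analysis.
We give a proof that uses the Neyman--Pearson comparison and one construction.
In each group, join the unconstrained Bayes rule, the thresholding rule with the current selection rate, and the rule that accepts everyone by two line segments.
If a fair classifier is not a thresholding rule, a better fair classifier lies on these paths, apart from a degenerate case that is immediate.
The scores need no density, full support or absence of ties.
We also determine exactly when the theorem survives the extra requirement that every group receive positive predictions.
\end{abstract}

\section{Introduction}

When a classifier informs decisions about loans, jobs or bail, it is natural to ask that its positive predictions mean the same thing for everyone.
Predictive parity \cite{C2017} formalizes this by equalizing the positive predictive value (PPV) across protected groups.
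For a lender, approved borrowers from each group should repay at one common rate.

A constraint between groups can, however, distort decisions within a group, by making it profitable to pass over strong candidates in favor of weak ones.
Group-wise thresholding rules (GWTRs) never do this, and they are optimal under linear constraints such as demographic parity \cite{CD2017,MW2018,ZDC2022a}.
Predictive parity is not linear, and its optimal classifiers can fail to be GWTRs \cite{ZDC2022,BHH2022}.
The main theorem of Zeng, Dobriban and Cheng \cite{ZDC2022} rules out this failure whenever the PPV of the unconstrained Bayes rule in each group is at least the base rate of every group.

Their proof replaces a fair classifier that is not a GWTR by a better fair GWTR.
Much of the effort goes into building thresholding rules with a prescribed PPV and comparing them.
We observe that this can be avoided, since any better fair classifier suffices to refute optimality.
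We look for one among mixtures of three explicit rules, where prescribing the PPV is a linear equation in one variable.

This paper makes two contributions.
\begin{itemize}
\item We give a short, self-contained proof of the main theorem of \cite{ZDC2022}, for any finite number of groups, any cost parameter and arbitrary score distributions.
\item We settle the role of groups with no positive predictions, whose PPV is undefined. If such groups are allowed, the theorem has no exceptions. If they are forbidden, the same proof applies outside a degenerate case, in which we determine exactly when the statement holds.
\end{itemize}

\section{Related Literature}

\subsection{Optimal Classifiers under Sufficiency-Based Measures}

To our knowledge, the only earlier proof of the theorem for general distributions is the original one \cite[Appendix A]{ZDC2022}.\footnote{Numbered statements from \cite{ZDC2022} refer to its arXiv version of May 2022.}
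The closest other work is by Baumann, Hann\'ak and Heitz \cite{BHH2022}.
For scores with a positive density and a fixed target PPV, they show that it is optimal to select an upper or a lower tail of each group, according to whether the target is above or below the group's base rate.
Like \cite{ZDC2022}, they invert a monotone PPV curve.
They then choose the target by a search, so their result does not itself exclude lower tails.

Wilms and Heitz \cite{WH2026} study thresholding rules of both orientations on the Pareto frontier of utility and fairness.
Benger and Ligett \cite{BL2026} solve, for finitely many score values, the different problem in which both the PPV and the false omission rate are equalized.

\subsection{Proof Techniques}

Our ingredients are known.
Lemma \ref{lem-np} is the Neyman--Pearson argument \cite{NP1933}, which \cite{ZDC2022a} applies to linear fairness constraints.
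For equal false positive rates, Corbett-Davies et al.\ \cite{CD2017} compare a classifier with the thresholding rule of the same selection rate, and build a competitor that keeps the constraint while selecting more people.
The second segment of our path adapts this idea.

Celis et al.\ \cite{CHKV2019} reduce ratio constraints to families of linear ones.
That utility is proportional to the selection rate at a fixed PPV is used in \cite{ZDC2022,BHH2022}, and the idea of raising a common PPV that is too low comes from \cite{ZDC2022}.
Mixtures with constant classifiers appear in \cite{HPS2016,BL2026}.
What we add is the choice of path and target PPV that makes these ingredients sufficient.

\section{Problem Formulation and Notations}

We work in the setting of \cite{ZDC2022}.
An individual has features $X\in\X$, a label $Y\in\{0,1\}$ and a protected attribute $A$ in a finite set $\A$, with $p_a=P(A=a)>0$ for each $a$.
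The score is $\eta_a(x)=P(Y=1\mid X=x,A=a)$.
A classifier is a measurable map $f:\X\times\A\to[0,1]$, and its prediction $\hat Y_f$ equals $1$ with probability $f(X,A)$, using independent randomness.

We write $P_a$ and $\E_a$ for probability and expectation given $A=a$, and abbreviate $f(X,A)$ and $\eta_A(X)$ to $f$ and $\eta$.
In group $a$, the selection rate is then $\E_af$ and the PPV is $\E_a[f\eta]/\E_af$.
Since $\eta$ is determined only up to null sets, we identify functions that agree almost surely.

\begin{definition}[GWTR]
We call $f$ a group-wise thresholding rule if each group $a$ has a threshold $t_a\in[0,1]$ and a tie-breaking function $\tau_a:\X\to[0,1]$ with
\begin{equation}\label{gwtr}
f(x,a)=I(\eta_a(x)>t_a)+\tau_a(x)I(\eta_a(x)=t_a).
\end{equation}
\end{definition}

\begin{definition}[Predictive parity]
We say that $f$ satisfies predictive parity, or is fair, if all groups with $\E_af>0$ have the same PPV. Equivalently, for some $s\in[0,1]$,
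\begin{equation}\label{fair}
\E_a[f(\eta-s)]=0\qquad\text{for all }a\in\A.
\end{equation}
\end{definition}

This agrees with the definition in \cite{ZDC2022} whenever the conditional probabilities there are defined.
That definition does not address groups with $\E_af=0$.
Here they impose no constraint, and Section \ref{sec-strict} treats the alternative of forbidding them.

\section{Fair Bayes-optimal Classifiers under Predictive Parity}

Fix $c\in[0,1]$. A fair Bayes-optimal classifier is one that minimizes, among fair classifiers, the risk
\[
R_c(f)=c\,P(\hat Y_f=1,Y=0)+(1-c)\,P(\hat Y_f=0,Y=1).
\]

\subsection{The Thresholding Theorem}

The hypothesis compares the PPVs of the unconstrained Bayes rule $b=I(\eta\ge c)$ with the base rates.\footnote{It presupposes $P_a(\eta\ge c)>0$ for every $a$. The proof of Theorem \ref{thm-main} is unchanged if groups violating this are dropped from the minimum, with $q=1$ if none remain.}

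\begin{condition}[{\cite[Condition 4.1]{ZDC2022}}]\label{cond}
\[
q:=\min_{a\in\A}P_a(Y=1\mid\eta\ge c)\ \ge\ \max_{a\in\A}P_a(Y=1).
\]
\end{condition}

\begin{theorem}[{\cite[Theorem 4.2]{ZDC2022}}]\label{thm-main}
Under Condition \ref{cond}, every fair Bayes-optimal classifier is a GWTR.
\end{theorem}

The proof is in Appendix \ref{app-main}.
Its idea is to start from a fair $f$ with PPV $s$, take the GWTR $h$ with the same selection rates, and follow in each group the two line segments
\[
b\ \longrightarrow\ h\ \longrightarrow\ 1,
\]
where $1$ accepts everyone.
Condition \ref{cond} makes every group's path pass through the PPV $\max(s,q)$.
Stopping there costs nothing: on the first segment we have moved from $h$ toward the Bayes rule, and on the second we select more people than $f$ at no lower a PPV.

For comparison, the original proof shows that the PPV is monotone in the threshold and in the tie-breaking probability, solves for thresholds with a prescribed PPV, and compares selection rates at equal PPV \cite[Lemmas A.1--A.3]{ZDC2022}.
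It then treats four cases, according to the position of $s$ relative to $c$ and the largest base rate.
We need neither the monotonicity nor the inversion, and we never compare $s$ with a base rate.
The only threshold we construct is a quantile.

\subsection{Requiring Positive Predictions in Every Group}\label{sec-strict}

Call $f$ \emph{strictly fair} if it is fair and $\E_af>0$ for all $a$.
Our path preserves this property, which gives the theorem for strictly fair classifiers as soon as every group has some scores above $c$.
The full answer is as follows.

\begin{proposition}\label{prop-strict}
Assume Condition \ref{cond}, and let $\A_+=\{a:P_a(\eta>c)>0\}$.
All minimizers of $R_c$ among strictly fair classifiers are GWTRs if and only if $\A_+=\A$ or $\A_+=\varnothing$.
\end{proposition}

For an instance of the exception, take $c=1/2$, let $\eta=1/2$ in one group, and let $\eta$ be uniform on $\{1/4,3/4\}$ in a second.
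Condition \ref{cond} holds.
Every strictly fair classifier has PPV $1/2$ and risk $1/4$, so $f\equiv1/2$ is optimal among them, although it is not a GWTR.
This case is not visible in \cite{ZDC2022}, whose Lemma A.2 takes every PPV between the base rate and $1$ to be attainable.
Our proof does not use that property.

\section{Summary and Discussion}

Although predictive parity is a nonlinear constraint, the Neyman--Pearson comparison can still be applied at fixed selection rates.
Doing so may break parity.
The role of Condition \ref{cond} is to let us restore parity by mixing with the Bayes rule or with the rule that accepts everyone, while keeping a strict improvement.
Because mixtures vary linearly, atoms and gaps in the score distribution cause no difficulty.

\appendix

\section{Proof of Theorem \ref{thm-main}}\label{app-main}

{\bf Additional notations.}
Let $U_a(f)=\E_a[f(\eta-c)]$ be the utility of $f$ in group $a$, so that
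\begin{equation}\label{risk}
R_c(f)=\E[cf(1-\eta)+(1-c)(1-f)\eta]=(1-c)P(Y=1)-\sum_{a\in\A}p_aU_a(f).
\end{equation}
The rule $b=I(\eta\ge c)$ maximizes each $U_a$, since it maximizes the integrand.
The definition of $q$ and Condition \ref{cond} give $q\ge c$ and
\begin{equation}\label{ends}
\E_a[b(\eta-q)]\ \ge\ 0\ \ge\ \E_a[\eta-q]\qquad\text{for all }a\in\A.
\end{equation}

\begin{lemma}[Neyman--Pearson]\label{lem-np}
If $f$ is not a GWTR, there is a classifier $h$ with $\E_ah=\E_af$ and $U_a(h)\ge U_a(f)$ for all $a$, the inequality being strict for some group $a_0$.
\end{lemma}

\begin{proof}
In group $a$, take a quantile $t\in[0,1]$ with $P_a(\eta>t)\le\E_af\le P_a(\eta\ge t)$.
Put $h=I(\eta>t)+\tau I(\eta=t)$, with $\tau\in[0,1]$ chosen so that $\E_ah=\E_af$.
Then
\[
U_a(h)-U_a(f)=\E_a[(h-f)(\eta-t)]=\E_a\big[|h-f|\,|\eta-t|\big]\ge0.
\]
Equality forces $f=h$ outside $\{\eta=t\}$, which is the form \eqref{gwtr}. So it cannot hold in every group.
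\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $f$ satisfy \eqref{fair}, so that $U_a(f)=(s-c)\E_af$, and suppose that $f$ is not a GWTR.
Take $h$ and $a_0$ from Lemma \ref{lem-np}, and put $r=\max(s,q)\ge c$.
By \eqref{risk}, it suffices to find a fair $g$ with $U_a(g)\ge U_a(f)$ for all $a$, strictly for $a_0$.

If $r=c$, then $U_a(f)\le0$ for all $a$, and $g=h\,I(A=a_0)$ works: it is fair because it selects from at most one group. So let $r>c$.

In group $a$, let $g$ move along the line segments from $b$ to $h$ and from $h$ to $1$.
The quantity $\E_a[g(\eta-r)]$ varies continuously.
By \eqref{ends}, it is nonpositive at $1$, and nonnegative at $b$ if $r=q$.
If instead $r=s$, it is nonnegative at $h$, where it equals $U_a(h)-U_a(f)$.
Hence we can stop at a point $g$ where it vanishes.
Doing this in every group defines a classifier $g$ that satisfies \eqref{fair} with $r$ in place of $s$.

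If $g$ lies on the closed segment from $b$ to $h$ in group $a$, then, as $b$ maximizes $U_a$,
\[
U_a(g)\ge U_a(h)\ge U_a(f),
\]
and the last inequality is strict for $a=a_0$.
Otherwise $g\ge h$ and $g\ne h$ in that group, so $\E_ag>\E_ah=\E_af$ and
\[
U_a(g)=(r-c)\E_ag>(r-c)\E_af\ge(s-c)\E_af=U_a(f).\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop-strict}}

If $\A_+=\A$, then $r\ge q>c$ in the preceding proof.
When $f$ is strictly fair, $b$, $h$ and $1$ have positive selection rates in every group, and hence so does $g$.
The same proof therefore applies.

Now let $\A_+\ne\A$.
Some group has $\eta\le c$ almost surely, so $q=c$ and every strictly fair $f$ has PPV $s\le c$.
By \eqref{risk}, its risk is $(1-c)P(Y=1)+(c-s)\E f$.
The value $s=c$ is attained: by \eqref{ends}, each group has a mixture $g$ of $b$ and $1$ with $\E_a[g(\eta-c)]=0$, and $\E_ag\ge\E_ab>0$.
The minimizers are thus exactly the strictly fair classifiers with $s=c$.

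If $\A_+=\varnothing$, the equation $\E_a[f(\eta-c)]=0$ forces $f=0$ on $\{\eta<c\}$, so every minimizer is a GWTR with $t_a=c$.
If instead there is a group $a\in\A_+$, consider the minimizer $g/2$.
It equals $1/2$ on $\{\eta>c\}$, so a representation \eqref{gwtr} would need $t_a>c$.
Then $g$ would vanish on $\{\eta\le c\}$ in group $a$, giving $\E_a[g(\eta-c)]>0$, a contradiction.
So $g/2$ is not a GWTR. \qed

\end{document}
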